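# A Short Proof of the Two-Sample Instrumental Variable Theorem for Heterogeneous Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample instrumental variable (TSIV) estimators combine an exposure regression from one sample with an outcome regression from another. Zhao, Wang, Spiller, Bowden and Small (2019) showed that, in linear structural equation models, a class of these estimators stays consistent when the instruments are distributed differently in the two samples. They also found the most efficient member of the class. The existing proofs of efficiency go through the large-sample theory of moment or minimum distance estimators. We obtain both consistency and the optimal weighting from one Cauchy–Schwarz inequality, evaluated at two vectors. The inequality holds in every sample, so neither conclusion needs a limit distribution, a convergent weighting matrix, or a condition on the ratio of the sample sizes. The ordinary central limit theorem then supplies the normal approximation. We also derive the two nonlinear identification results of Zhao et al. from a single identity.

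## 1. Introduction

An instrumental variable (IV) analysis needs two associations, one between the instruments and the exposure and one between the instruments and the outcome. Klevmarken (1982) and Angrist and Krueger (1992) observed that these may come from separate datasets. Such designs are now routine in Mendelian randomization, where the two datasets often represent populations with different allele frequencies.

Zhao et al. (2019) studied what this heterogeneity does to the analysis. Their main result, in their Section 3 and Proposition 1, concerns linear models with a common exposure equation. They introduced a class of estimators indexed by a weighting matrix and made three claims about it:

1. Every member is consistent for the causal effect in the outcome sample.
2. The asymptotic variance is given by a sandwich formula.
3. That variance is minimized by inverse-covariance weighting, which in general differs from two-sample two-stage least squares (TSTSLS).

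Our aim is to prove this result as directly as possible. The idea is to use the sandwich formula before passing to any limit. In each sample it is the squared length of a vector $\mathbf c$. The inner product of $\mathbf c$ with the first-stage estimate is one, and its inner product with the noise is the estimation error. Applying the Cauchy–Schwarz inequality to the first product gives the optimal weighting, and applying it to the second gives consistency.

After fixing the model and reviewing earlier proofs (Section 2), we give this argument and add the normal approximation (Section 3). We then relax linearity and recover Propositions 2 and 3 of Zhao et al. (Section 4). Section 5 says which steps have become simpler and which have not. We use no result from the IV literature. The only limit theorems we need are the law of large numbers, the central limit theorem for i.i.d. vectors, and the Slutsky and continuous mapping theorems.

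## 2. Background on TSIV estimators

### 2.1. Problem setup

The label $s\in\{a,b\}$ indicates the sample, and $n^s$ is its size. We write $|\cdot|$ for the Euclidean norm. For a symmetric positive definite matrix $\mathbf W$, $\kappa(\mathbf W)$ is the ratio of its largest eigenvalue to its smallest. Limits are taken as $n^a,n^b\to\infty$, at arbitrary relative rates, with the number $q$ of instruments fixed. Equation numbers of Zhao et al. refer to the arXiv version.

**Assumption 1.** (Structural model with valid instruments) The two samples are independent. Sample $s$ consists of i.i.d. copies of $(\mathbf z^s,u^s,v^s)$, where $\mathbf z^s\in\mathbb R^q$ is independent of $(u^s,v^s)$, and

$$
x^s=f^s(\mathbf z^s,v^s),\qquad y^s=g^s(x^s,u^s).
$$

We observe $(\mathbf z^a,x^a)$ and $(\mathbf z^b,y^b)$. The variables $x^a$ and $y^b$ are integrable.

**Assumption 2.** (Linear outcome equation) $g^b(x,u)=\beta x+u$.

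**Assumption 3.** (Common linear exposure equation) $f^a(\mathbf z,v)=f^b(\mathbf z,v)=\boldsymbol\gamma^T\mathbf z+v$ with $\boldsymbol\gamma\ne\mathbf 0$. The matrices $\boldsymbol\Sigma^s=\mathrm{Cov}(\mathbf z^s)$ exist and are positive definite. The variances $\sigma_a^2=\mathrm{Var}(v^a)$ and $\sigma_b^2=\mathrm{Var}(\beta v^b+u^b)$ are finite.

These are the assumptions of Proposition 1 of Zhao et al., together with the moments and inverses that their formulas use. The distributions of the instruments and of the noise may both differ between the samples.

Let $\mathbf Z^s$ be the $n^s\times q$ matrix of instruments with its columns centered, and put $\mathbf S^s=(\mathbf Z^s)^T\mathbf Z^s/n^s$. The least squares slopes are

$$
\hat{\boldsymbol\gamma}=(\mathbf S^a)^{-1}(\mathbf Z^a)^T\mathbf x^a/n^a,\qquad
\hat{\boldsymbol\Gamma}=(\mathbf S^b)^{-1}(\mathbf Z^b)^T\mathbf y^b/n^b .
$$

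Centering amounts to fitting intercepts. If all variables have mean zero, it may be omitted throughout Section 3. For a symmetric positive definite $\mathbf W$, which may depend on the data, the TSIV estimator is

$$
\hat\beta_{\mathbf W}
=\arg\min_\theta\,(\hat{\boldsymbol\Gamma}-\theta\hat{\boldsymbol\gamma})^T\mathbf W(\hat{\boldsymbol\Gamma}-\theta\hat{\boldsymbol\gamma})
=\mathbf c^T\hat{\boldsymbol\Gamma},
\qquad
\mathbf c=\frac{\mathbf W\hat{\boldsymbol\gamma}}{\hat{\boldsymbol\gamma}^T\mathbf W\hat{\boldsymbol\gamma}} .
\tag{1}
$$

It is defined when $\mathbf S^a,\mathbf S^b$ are invertible and $\hat{\boldsymbol\gamma}\neq\mathbf 0$. We will see that this event has probability tending to one. The choice $\mathbf W=\mathbf S^b$ gives the regression of $\mathbf y^b$ on $\mathbf Z^b\hat{\boldsymbol\gamma}$, which is TSTSLS.

### 2.2. Literature review

#### 2.2.1. Earlier proofs.

Inoue and Solon (2010) proved the efficiency of TSTSLS for homogeneous samples. For heterogeneous samples, Zhao et al. took the sandwich formula and the optimal weighting from the theory of Hansen (1982). They noted that their moment function is not of the form that theory usually treats.

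The simplest complete treatment known to us is that of Kasenally, Guan and Windmeijer (2026), in the minimum distance tradition of Arellano and Meghir (1992). They write the estimation error as a linear function of the two regression errors. They assume that both regressions are asymptotically normal, that the weighting matrix converges, and that the ratio of sample sizes has a finite positive limit. They then derive the limit laws and compare the limiting variances by standard two-step theory. Their results also allow heteroskedasticity. Tse (2026) gives related derivations for independent summary statistics.

#### 2.2.2. Ideas used here.

Our error identity, the second part of (4) below, is equation (11) of Kasenally et al., who also use the vector $\mathbf c$. Reading (1) as a weighted regression of $\hat{\boldsymbol\Gamma}$ on $\hat{\boldsymbol\gamma}$ is familiar in Mendelian randomization (Burgess, Dudbridge and Thompson, 2016).

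Both of our uses of the Cauchy–Schwarz inequality have classical models. One is the generalized least squares theorem of Aitken (1935). The other is the simultaneous bound of Scheffé (1953), applied here to a two-sample version of the statistic of Anderson and Rubin (1949); see Choi, Gu and Shen (2018) for such statistics. The product identity in Section 4 is that of Imbens and Angrist (1994). Our contribution is to combine these devices into a shorter proof.

## 3. Linear TSIV estimators from one inequality

Assumptions 1 to 3 hold throughout this section.

### 3.1. Consistency and optimal weighting

Write the centered versions of $v^a$ and $\beta v^b+u^b$ as $\sigma_a\epsilon^a$ and $\sigma_b\epsilon^b$, where $\epsilon^s$ has mean zero and variance one. If $\sigma_s=0$, let $\epsilon^s$ be an auxiliary independent standard normal variable. Least squares reproduces the linear part of each equation, so

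$$
\hat{\boldsymbol\gamma}=\boldsymbol\gamma+\frac{\sigma_a}{\sqrt{n^a}}\boldsymbol\xi^a,\qquad
\hat{\boldsymbol\Gamma}=\beta\boldsymbol\gamma+\frac{\sigma_b}{\sqrt{n^b}}\boldsymbol\xi^b,\qquad
\boldsymbol\xi^s=(\mathbf S^s)^{-1}\frac{(\mathbf Z^s)^T\boldsymbol\epsilon^s}{\sqrt{n^s}} .
\tag{2}
$$

Given the instruments, $\boldsymbol\xi^a$ and $\boldsymbol\xi^b$ are independent, with mean zero and covariances $(\mathbf S^a)^{-1}$ and $(\mathbf S^b)^{-1}$. Put

$$
t_a=\beta\sigma_a/\sqrt{n^a},\qquad t_b=\sigma_b/\sqrt{n^b},\qquad r^2=t_a^2+t_b^2 .
$$

Then $\mathbf m=\hat{\boldsymbol\Gamma}-\beta\hat{\boldsymbol\gamma}=t_b\boldsymbol\xi^b-t_a\boldsymbol\xi^a$ has conditional mean zero and conditional covariance

$$
\boldsymbol\Omega=t_a^2(\mathbf S^a)^{-1}+t_b^2(\mathbf S^b)^{-1}.
\tag{3}
$$

This is equation (7) of Zhao et al. Their sandwich formula (6) is exactly $V_{\mathbf W}=\mathbf c^T\boldsymbol\Omega\mathbf c$. By (1),

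$$
\mathbf c^T\hat{\boldsymbol\gamma}=1,\qquad \mathbf c^T\mathbf m=\hat\beta_{\mathbf W}-\beta .
\tag{4}
$$

If $r=0$, then $\mathbf m=\mathbf 0$ and every estimator equals $\beta$. We therefore suppose $r>0$, so that $\boldsymbol\Omega$ is positive definite. The Cauchy–Schwarz inequality for $\boldsymbol\Omega^{1/2}\mathbf c$ and $\boldsymbol\Omega^{-1/2}\mathbf w$ reads

$$
(\mathbf c^T\mathbf w)^2\le V_{\mathbf W}\;\mathbf w^T\boldsymbol\Omega^{-1}\mathbf w
\qquad\text{for all }\mathbf w\in\mathbb R^q,
\tag{5}
$$

with equality exactly when $\mathbf w$ is a multiple of $\boldsymbol\Omega\mathbf c$.

*First take $\mathbf w=\hat{\boldsymbol\gamma}$.* By (4),

$$
V_{\mathbf W}\ge(\hat{\boldsymbol\gamma}^T\boldsymbol\Omega^{-1}\hat{\boldsymbol\gamma})^{-1}.
\tag{6}
$$

Equality holds exactly when $\boldsymbol\Omega\mathbf W\hat{\boldsymbol\gamma}$ is parallel to $\hat{\boldsymbol\gamma}$, and in particular when $\mathbf W\propto\boldsymbol\Omega^{-1}$.

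*Next take $\mathbf w=\mathbf m$.* By (4),

$$
(\hat\beta_{\mathbf W}-\beta)^2\le V_{\mathbf W}\,Q,\qquad Q=\mathbf m^T\boldsymbol\Omega^{-1}\mathbf m .
\tag{7}
$$

The variable $Q$ does not involve $\mathbf W$, and its conditional mean is $q$. Hence $Q=O_p(1)$ by Markov's inequality.

It remains to see that $V_{\mathbf W}$ is small. The law of large numbers gives $\mathbf S^s\to_p\boldsymbol\Sigma^s$, so $\mathrm{tr}\,(\mathbf S^s)^{-1}=O_p(1)$. Markov's inequality, applied conditionally, gives $\boldsymbol\xi^s=O_p(1)$, and thus $\hat{\boldsymbol\gamma}\to_p\boldsymbol\gamma\neq\mathbf 0$ by (2). Finally $|\mathbf c|\le\kappa(\mathbf W)/|\hat{\boldsymbol\gamma}|$ by (1), so

$$
V_{\mathbf W}\le\frac{\kappa(\mathbf W)^2\,\mathrm{tr}\,\boldsymbol\Omega}{|\hat{\boldsymbol\gamma}|^2}=\kappa(\mathbf W)^2\,O_p(r^2).
$$

We have proved the following.

**Proposition 1.** *Under Assumptions 1 to 3, if $\kappa(\mathbf W)=O_p(1)$, then $\hat\beta_{\mathbf W}-\beta=O_p(r)$. In particular $\hat\beta_{\mathbf W}$ is consistent for $\beta$. If $r>0$, then in every sample in which the estimators are defined, the sandwich variance $V_{\mathbf W}$ is minimized by $\mathbf W\propto\boldsymbol\Omega^{-1}$, with minimum $(\hat{\boldsymbol\gamma}^T\boldsymbol\Omega^{-1}\hat{\boldsymbol\gamma})^{-1}$.*

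**Remark 1.** The condition on $\mathbf W$ covers fixed matrices, TSTSLS, and the inverse of any nonzero nonnegative combination of $(\mathbf S^a)^{-1}$ and $(\mathbf S^b)^{-1}$. Indeed $\kappa(\mathbf A+\mathbf B)\le\max\{\kappa(\mathbf A),\kappa(\mathbf B)\}$, because the largest eigenvalue is subadditive and the smallest is superadditive. So the estimator with estimated optimal weights is consistent however the coefficients in (3) are estimated.

**Remark 2.** By (7), with conditional probability at least $1-q/h^2$, the bound $|\hat\beta_{\mathbf W}-\beta|\le h\sqrt{V_{\mathbf W}}$ holds simultaneously for all $\mathbf W$, provided $\hat{\boldsymbol\gamma}\ne\mathbf 0$. This is true for any fixed instrument matrices of full column rank, which explains why heterogeneity of the instruments is harmless in the linear model.

### 3.2. Normal approximation

We now check that $V_{\mathbf W}$ is the asymptotic variance. Call $\mathbf W$ *regular* if, whenever $n^a/n^b$ converges in $[0,\infty]$, some positive multiple of $\mathbf W$ converges in probability to a nonrandom positive definite matrix. Fixed matrices and $\mathbf S^b$ are regular.

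The variables $(\mathbf z_i^s-\mathrm E\mathbf z^s)\epsilon_i^s$ are i.i.d. with mean zero and covariance $\boldsymbol\Sigma^s$. Centering at $\bar{\mathbf z}^s$ instead of $\mathrm E\mathbf z^s$ changes their normalized sum by $(\bar{\mathbf z}^s-\mathrm E\mathbf z^s)\sqrt{n^s}\,\bar\epsilon^s=o_p(1)$. The central limit theorem therefore gives $\boldsymbol\xi^s\to_d\mathrm N(\mathbf 0,(\boldsymbol\Sigma^s)^{-1})$, independently in the two samples.

Every sequence of sample sizes has a subsequence along which $n^a/n^b$ converges in $[0,\infty]$. The conclusions of Proposition 2 below do not involve this limit, so it suffices to prove them along such subsequences. Then $(t_a,t_b)/r$ tends to a unit vector $(\lambda_a,\lambda_b)$, and

$$
\boldsymbol\Omega/r^2\to_p\bar{\boldsymbol\Omega}=\lambda_a^2(\boldsymbol\Sigma^a)^{-1}+\lambda_b^2(\boldsymbol\Sigma^b)^{-1},
\qquad
\mathbf m/r\to_d\mathrm N(\mathbf 0,\bar{\boldsymbol\Omega}).
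\tag{8}
$$

The matrix $\bar{\boldsymbol\Omega}$ is positive definite. For regular $\mathbf W$, the vector $\mathbf c$ converges in probability to a nonrandom $\bar{\mathbf c}$ with $\bar{\mathbf c}^T\boldsymbol\gamma=1$. By (4) and Slutsky's theorem,

$$
\frac{\hat\beta_{\mathbf W}-\beta}{\sqrt{V_{\mathbf W}}}=\frac{\mathbf c^T(\mathbf m/r)}{\sqrt{\mathbf c^T(\boldsymbol\Omega/r^2)\mathbf c}}\to_d\mathrm N(0,1).
$$

To estimate $\boldsymbol\Omega$, let $\tilde\beta$ be the TSTSLS estimator, and let $\hat\sigma_s^2$ be the mean squared residual of the regression in sample $s$. Define $\hat{\boldsymbol\Omega}$ by (3), using $\hat t_a=\tilde\beta\hat\sigma_a/\sqrt{n^a}$ and $\hat t_b=\hat\sigma_b/\sqrt{n^b}$. We have

$$
\hat\sigma_s^2=\sigma_s^2\left\{|\boldsymbol\epsilon^s|^2/n^s-(\bar\epsilon^s)^2-(\boldsymbol\xi^s)^T\mathbf S^s\boldsymbol\xi^s/n^s\right\}=\sigma_s^2\{1+o_p(1)\},
$$

where the term $(\bar\epsilon^s)^2$ is absent if no intercept is fitted. Also $\tilde\beta-\beta=O_p(r)$ by Proposition 1. Hence $\hat t_s=t_s+o_p(r)$, and $\hat{\boldsymbol\Omega}/r^2\to_p\bar{\boldsymbol\Omega}$.

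It follows that $\hat{\boldsymbol\Omega}^{-1}$ is regular and that $\mathbf c^T\hat{\boldsymbol\Omega}\mathbf c/V_{\mathbf W}\to_p1$ for regular $\mathbf W$. Moreover each of

$$
V_{\hat{\boldsymbol\Omega}^{-1}},\qquad V_{\boldsymbol\Omega^{-1}},\qquad
(\boldsymbol\gamma^T\boldsymbol\Omega^{-1}\boldsymbol\gamma)^{-1},\qquad
(\hat{\boldsymbol\gamma}^T\hat{\boldsymbol\Omega}^{-1}\hat{\boldsymbol\gamma})^{-1},
\tag{9}
$$

when divided by $r^2$, converges in probability to $(\boldsymbol\gamma^T\bar{\boldsymbol\Omega}^{-1}\boldsymbol\gamma)^{-1}$. The third expression is formula (8) of Zhao et al., and the fourth is its estimator. We collect these facts.

**Proposition 2.** *Under Assumptions 1 to 3 with $r>0$, every regular $\mathbf W$ satisfies*

$$
(\hat\beta_{\mathbf W}-\beta)/\sqrt{V_{\mathbf W}}\to_d\mathrm N(0,1).
$$

*The same holds with $\mathbf c^T\hat{\boldsymbol\Omega}\mathbf c$ in place of $V_{\mathbf W}$. The matrix $\hat{\boldsymbol\Omega}^{-1}$ is regular, and the ratio of any two quantities in (9) tends to one in probability. Thus $\hat\beta_{\hat{\boldsymbol\Omega}^{-1}}$ attains the bound (6) asymptotically and is efficient in the class (1).*

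**Remark 3.** The equality case of (5) shows when TSTSLS is efficient. Along a sequence satisfying (8),

$$
V_{\mathbf S^b}/V_{\boldsymbol\Omega^{-1}}\to_p(\bar{\mathbf c}^T\bar{\boldsymbol\Omega}\bar{\mathbf c})(\boldsymbol\gamma^T\bar{\boldsymbol\Omega}^{-1}\boldsymbol\gamma),
\qquad \bar{\mathbf c}\propto\boldsymbol\Sigma^b\boldsymbol\gamma .
$$

This limit equals one exactly when $\bar{\boldsymbol\Omega}\boldsymbol\Sigma^b\boldsymbol\gamma=\lambda_b^2\boldsymbol\gamma+\lambda_a^2(\boldsymbol\Sigma^a)^{-1}\boldsymbol\Sigma^b\boldsymbol\gamma$ is parallel to $\boldsymbol\gamma$. So TSTSLS is efficient if and only if $\lambda_a=0$ or $\boldsymbol\Sigma^a\boldsymbol\gamma$ is parallel to $\boldsymbol\Sigma^b\boldsymbol\gamma$. This recovers both its efficiency for homogeneous samples and its general inefficiency for heterogeneous ones.

## 4. Relaxing linearity

Both nonlinear results of Zhao et al. concern outcome equations that are affine in the exposure:

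$$
g^b(x,u^b)=g^b(0,u^b)+\tau x,\qquad \tau=g^b(1,u^b)-g^b(0,u^b).
$$

Under Assumption 2 this holds with $\tau=\beta$. For a binary exposure it holds automatically.

By the independence in Assumption 1, the two observable regression functions are

$$
D(\mathbf z)=\mathrm E\,f^a(\mathbf z,v^a),\qquad R(\mathbf z)=\mathrm E\,g^b(f^b(\mathbf z,v^b),u^b).
$$

Fix two instrument values $\mathbf z,\mathbf z'$ and put $\Delta^s=f^s(\mathbf z,v^s)-f^s(\mathbf z',v^s)$. Subtracting inside the expectations gives

$$
D(\mathbf z)-D(\mathbf z')=\mathrm E[\Delta^a],\qquad
R(\mathbf z)-R(\mathbf z')=\mathrm E[\tau\Delta^b].
\tag{10}
$$

In both applications below, integrability of $x^a$ and $y^b$ makes these expectations finite.

### 4.1. Additive exposure equation

**Assumption 4.** (Common additive exposure equation) $f^a(\mathbf z,v)=f^b(\mathbf z,v)=f_z(\mathbf z)+f_v(v)$.

Now $\Delta^a=\Delta^b=f_z(\mathbf z)-f_z(\mathbf z')$ is not random. With $\tau=\beta$, equation (10) says that $R-\beta D$ is constant. Two different values of $\beta$ cannot both have this property on a set where $D$ varies. This proves the next result.

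**Proposition 3.** *Under Assumptions 1, 2 and 4, $R-\beta D$ is constant, whatever the noise distributions. Hence $\beta$ is identified if there is a set of positive probability under the law of $\mathbf z^b$ on which, up to null sets of that law, $D$ is identified and nonconstant. In particular, it suffices that $f_z$ be nonconstant in this sense on a set where the two instrument laws are mutually absolutely continuous.*

**Remark 4.** Zhao et al. impose the corresponding condition by supposing that $f_z$ can be estimated consistently at the instruments of sample $b$. Some such condition is needed. If $z^a\in\{0,1\}$, $z^b\in\{2,3\}$ and $f_v(v)=v$, then doubling $f_z(2)$, $f_z(3)$ and $v^b$ while halving $\beta$ leaves the data unchanged.

Consistency of their plug-in estimator also follows. Suppose $y^b$ and $D(\mathbf z^b)$ have finite variances, the latter positive. Suppose also that the mean squared error of $\hat D$ over the points $\mathbf z_i^b$ tends to zero in probability, up to an additive constant. By the Cauchy–Schwarz inequality, replacing $D$ by $\hat D$ changes the sample variance of $D(\mathbf z^b)$ and its sample covariance with $y^b$ by $o_p(1)$. The slope of $y^b$ on $\hat D(\mathbf z^b)$ therefore converges in probability to $\mathrm{Cov}\{R(\mathbf z^b),D(\mathbf z^b)\}/\mathrm{Var}\,D(\mathbf z^b)=\beta$.

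### 4.2. Binary instrument and exposure

**Assumption 5.** (Monotonicity) In both samples, the instrument and the exposure take values in $\{0,1\}$, both instrument values have positive probability, and $f^s(1,v)\ge f^s(0,v)$. The proportion of compliers $\pi^s=\mathrm P\{f^s(1,v^s)>f^s(0,v^s)\}$ is positive.

Take $z=1$ and $z'=0$, so that $\Delta^s$ is the indicator of being a complier. The two differences in (10) are then $\pi^a$ and $\pi^b\beta^b_{\mathrm{LATE}}$, where $\beta^b_{\mathrm{LATE}}=\mathrm E[\tau\mid\Delta^b=1]$ is the local average treatment effect in sample $b$.

The slopes $\hat\gamma$ and $\hat\Gamma$ are differences of group means, so they converge to these two quantities by the law of large numbers. Since $q=1$, every estimator in (1) equals $\hat\Gamma/\hat\gamma$. This yields our last result.

**Proposition 4.** *Under Assumptions 1 and 5, TSTSLS converges in probability to $\beta^b_{\mathrm{LATE}}\,\pi^b/\pi^a$, which has the sign of $\beta^b_{\mathrm{LATE}}$. If also $f^a=f^b$ and $v^a\overset{d}{=}v^b$, then $\pi^a=\pi^b$ and the limit is $\beta^b_{\mathrm{LATE}}$.*

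**Remark 5.** The condition $f^a=f^b$ appears in the proof and in Table 2 of Zhao et al., but not in the statement of their Proposition 3. It cannot be dropped. Take $v^s\sim\mathrm{Bernoulli}(1/2)$, $f^a(z,v)=zv$, $f^b(z,v)=z$ and $g^b(x,u)=x$. The limit is then $2$, while $\beta^b_{\mathrm{LATE}}=1$.

## 5. Summary and discussion

Table 1 matches our results with those of Zhao et al.

*Table 1. The results of Zhao et al. (2019) and the step that proves each one here.*

| Result of Zhao et al. | Proved here in | Assumptions | Main step |
|---|---|---|---|
| Consistency (their Prop. 1) | Prop. 1 | 1, 2, 3 | (5) at $\mathbf w=\mathbf m$ |
| Optimal weighting (their Sec. 3) | Prop. 1, Remark 3 | 1, 2, 3 | (5) at $\mathbf w=\hat{\boldsymbol\gamma}$ |
| Asymptotic variance (their Sec. 3) | Prop. 2 | 1, 2, 3 | central limit theorem |
| Additive model (their Prop. 2) | Prop. 3 | 1, 2, 4 | (10) |
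| Local average treatment effect (their Prop. 3) | Prop. 4 | 1, 5 | (10) |

We close by comparing the argument with the earlier ones.

1. The main simplification is in Section 3.1. Consistency and optimal weighting, previously two separate arguments, are two instances of (5). No theory of moment or minimum distance estimation is used, and the weighting matrix need not converge.
2. The normal approximation uses the same central limit and Slutsky argument as Kasenally et al. (2026), and we do not claim to have shortened that step. We derive the regression limits from second moments rather than assume them, and we drop the restriction on $n^a/n^b$. We do not treat their heteroskedastic extension, which lies outside the linear model of Zhao et al.
3. In the nonlinear models, the single identity (10) replaces both the argument through a nonparametric first stage and the case analysis over compliance classes. For the binary case alone, this is the argument of Imbens and Angrist (1994) applied to each sample.
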